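\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.75cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\hR}{\widehat{R}_{\mathcal{S}}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Metric Learning in an RKHS by a Single Induction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A metric on a reproducing kernel Hilbert space (RKHS) can be learned from answers to questions such as ``\textit{Which of these two items is closer to that one?}'' Tatli, Chen, Mason, Nowak and Vinayak gave a dimension-free bound on the excess risk of the learned metric. Their proof, like the shorter one available from the theory of linear prediction, passes through McDiarmid's inequality, symmetrization, the contraction lemma and an estimate of a Rademacher average. This paper replaces these four steps with one short induction on the number of triplets. The only concentration tool is Hoeffding's lemma for a single bounded random variable, whose two-line proof we include. We recover the theorem with its stated constants for every Lipschitz loss. The same argument gives the companion nuclear norm theorem without its logarithmic factor.
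\end{abstract}

\section{Introduction}
People find it easier to compare distances than to report them, so perceptual metrics are often fitted to triplet comparisons. In the kernelized version of this task, an item $\bx_i\in\mathbb{R}^d$ has a feature vector $\phi_i=\phi(\bx_i)$ in a real RKHS $\cH$, and a bounded linear operator $L:\cH\to\cH$ places items $i$ and $j$ at distance $\|L\phi_i-L\phi_j\|_\cH$. The predicted answer to a triplet $t=(\bx_h,\bx_i,\bx_j)$ is the sign of
\[
\Delta_L(t):=\|L\phi_h-L\phi_i\|_\cH^2-\|L\phi_h-L\phi_j\|_\cH^2 .
\]
The main theorem of Tatli et al.\ \cite[Theorem 1]{tatli} says that empirical risk minimization on $m$ triplets, under a Hilbert--Schmidt constraint on $L^\dagger L$, has excess risk $O(1/\sqrt m)$ whatever the dimension of $\cH$.

One would like to prove such a bound by adding one triplet at a time. The obstacle is that the current size of the largest gap between true and empirical risk says too little about how the next triplet will change it. We therefore add a free linear term $\ip{\cdot}{u}$ inside the supremum and prove a bound for every $u$. On average, a new observation $Z$ does no more harm than moving $u$ to $u\pm2Z$, and the parallelogram law gives the cost of that move.

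\textbf{Our Contributions:}
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem 1]{tatli}, constants included. It works with the observed sample alone, with no ghost sample, Rademacher variables, union bound or finite dimensional representation of $L$.
\item We obtain the nuclear norm bound \cite[Theorem 2]{tatli} from the same inequality. No matrix concentration is needed, and the terms in $\log m$ disappear.
\end{itemize}

\subsection{Related Works}
Mason, Jain and Nowak \cite{mason} analyze metric learning from triplets in $\mathbb{R}^d$, and Tatli et al.\ \cite{tatli} treat an RKHS. Both use the fact that $\Delta_L(t)$ is linear in $L^\dagger L$, as does Shen \cite{shen} for contrastive learning. Earlier, Maurer \cite{maurer08} obtained dimension-free bounds for similarity learning from pairs by viewing it as linear prediction in the space of Hilbert--Schmidt operators. We adopt this viewpoint. The reduction of a trace norm constraint to a Frobenius norm constraint is also known in metric learning \cite{cao}.

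Another line of work bounds the risk of norm-constrained linear predictors through Rademacher complexity \cite{bartlett,kakade} (see \cite[Chapter 26]{ssbd} and \cite[Chapter 9]{bss} for expositions). Combined with Maurer's viewpoint, it gives the simplest earlier route to the theorem that we know of. Our Proposition \ref{prop:deviation} is a standard consequence of that theory, and only its proof is offered as new. Appendix \ref{app:discussion} compares the two arguments.

Our induction borrows three ideas. Merging two suprema and removing an absolute value by symmetry is the device in Meir and Zhang's proof \cite{meir} of the Ledoux--Talagrand contraction lemma \cite{ledoux} (see also \cite{maurer16}). Applying Hoeffding's lemma \cite{hoeffding} conditionally is the basic step in the method of bounded differences \cite{mcdiarmid}. Potentials of the form $\sqrt{\|u\|^2+k}$ appear in online linear optimization \cite{abernethy}, and induction on such a potential is in the spirit of Burkholder's method \cite{foster}. We are not aware of an earlier proof that combines them in this way.

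\section{Problem Setting}
The sample $\cS$ consists of $m=|\cS|$ independent and identically distributed pairs $(t,y_t)$, where $t$ is a triplet and $y_t\in\{\pm1\}$ is its label. Nothing else is assumed about their distribution. The loss $\ell:\mathbb{R}\to\mathbb{R}$ is $\alpha$-Lipschitz and need not be convex. The true and empirical risks are
\[
R(L):=\E\,\ell\big(y_t\Delta_L(t)\big),\qquad
\hR(L):=\frac1m\sum_{(t,y_t)\in\cS}\ell\big(y_t\Delta_L(t)\big).
\]
The features satisfy $\|\phi(\bx)\|_\cH\le B$. We take $\alpha,B>0$ and a failure probability $\delta\in(0,1)$, since the remaining cases are trivial. As in \cite{tatli}, the suprema that we integrate are understood to be measurable. This is automatic when $\cH$ is separable and $\phi$ is measurable, because in our application they are continuous in all their arguments.

\section{Kernelized Metric Learning}
This section defines the estimators and states the results. All proofs are in Appendix \ref{app:proofs}.

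\subsection{Theoretical Guarantees for Kernelized Metric Learning}
Write $\|\cdot\|_{S_2}$ for the Hilbert--Schmidt norm and $\|\cdot\|_{S_1}$ for the nuclear norm. Let $\cP$ be the orthogonal projection onto the span of the observed features. For $p\in\{1,2\}$ and $\lambda>0$, Tatli et al.\ consider three programs:
\begin{align}
\min_L\ R(L)\quad&\text{s.t.}\quad\|L^\dagger L\|_{S_p}\le\lambda,\tag{P1}\label{P1}\\
\min_L\ \hR(L)\quad&\text{s.t.}\quad\|L^\dagger L\|_{S_p}\le\lambda,\tag{P2}\label{P2}\\
\min_L\ \hR(L)\quad&\text{s.t.}\quad\|\cP L^\dagger L\cP\|_{S_p}\le\lambda.\tag{P3}\label{P3}
\end{align}
Let $L^*$ be a fixed solution of (\ref{P1}). Following the convention of \cite[Remark 1]{tatli}, let $\hL_0$ be a solution of (\ref{P3}) with $\hL_0=\hL_0\cP$. We need only two of its properties, which every solution of (\ref{P2}) also has.

\begin{lemma}\label{lem:feasible}
For $p\in\{1,2\}$, we have $\|\hL_0^\dagger\hL_0\|_{S_p}\le\lambda$ and $\hR(\hL_0)\le\hR(L^*)$.
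\end{lemma}

All of the probability is contained in the next statement, which we prove by induction.

\begin{prop}\label{prop:deviation}
Let $W$ be a nonempty subset of the closed unit ball of a real Hilbert space $\cE$, and let $Z_1,\dots,Z_m$ be i.i.d.\ random vectors in that ball. Let $c>0$, and let $(g_w)_{w\in W}$ be measurable real functions on the ball such that
\begin{equation}\label{eq:hyp}
|g_w(z)|\le c\quad\text{and}\quad|g_v(z)-g_w(z)|\le|\ip{v-w}{z}|\qquad(v,w\in W,\ \|z\|\le1).
\end{equation}
Put $\mu_w=\E g_w(Z_1)$. With probability at least $1-\delta$,
\[
\sup_{w\in W}\sum_{r=1}^m\big(\mu_w-g_w(Z_r)\big)\le2\sqrt m+c\sqrt{2m\ln(1/\delta)} .
\]
\end{prop}

Taking $g_w$ to be the rescaled excess loss of a metric gives the main theorem. The last expression in it is the bound stated in \cite[Theorem 1]{tatli}.

\begin{theorem}\label{thm:hs}
Let $p=2$ and $\lambda=\lambda_F$. If $\ell$ is $\alpha$-Lipschitz and $\|\phi(\bx)\|_\cH\le B$ for all $\bx$, then with probability at least $1-\delta$,
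\begin{align*}
R(\hL_0)-R(L^*)&\le8\sqrt2\,\alpha B^2\lambda_F\,\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt m}\\
&\le4\alpha B^2\lambda_F\sqrt{\frac6m}+12\alpha B^2\lambda_F\sqrt{\frac{2\ln(2/\delta)}{m}} .
\end{align*}
\end{theorem}

Thus $256\,\alpha^2B^4\lambda_F^2\ln(e/\delta)/\varepsilon^2$ triplets suffice for excess risk $\varepsilon$. We turn next to the nuclear norm constraint, which is used to favor metrics of low rank. Here the last expression is the bound stated in \cite[Theorem 2]{tatli}.

\begin{theorem}\label{thm:nuclear}
Let $p=1$ and $\lambda=\lambda_*$. If $\ell$ is $\alpha$-Lipschitz and $\|\phi(\bx)\|_\cH\le B$ for all $\bx$, then with probability at least $1-\delta$,
\begin{align*}
R(\hL_0)-R(L^*)&\le8\sqrt2\,\alpha B^2\lambda_*\,\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt m}\\
&\le4\alpha\lambda_*\left(B^2\sqrt{\frac{12\ln(3m)}{m}}+\frac{2\ln(3m)}{m}\right)+12\alpha B^2\lambda_*\sqrt{\frac{2\ln(2/\delta)}{m}} .
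\end{align*}
\end{theorem}

For example, a projection of rank $q$ is feasible with $\lambda_*=q$. For fixed $\alpha$, $B$ and $\varepsilon$, one can therefore compete with every such projection using $O(q^2\ln(e/\delta))$ triplets.

\section{Conclusions and Future Work}
Both generalization bounds for kernelized metric learning follow from one induction, once the statement is strengthened by a free linear term. The Hilbert space geometry enters the inductive step only through the parallelogram law. It would be interesting to find equally simple potentials for constraints that promote sparsity.

\newpage
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:feasible}}
The first claim holds because $\hL_0^\dagger\hL_0=\cP\hL_0^\dagger\hL_0\cP$. For the second, write $M=(L^*)^\dagger L^*$ as a matrix in an orthonormal basis of $\cH$ that extends one of the range of $\cP$. Passing from $M$ to the positive operator $\cP M\cP$ replaces some entries by zero. This increases neither the sum of the squared entries nor the trace, as the diagonal is nonnegative. So $L^*$ is feasible for (\ref{P3}).\hfill$\square$

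\subsection{Proof of Proposition \ref{prop:deviation}}
We use Hoeffding's lemma: if a random variable $X$ lies in an interval of length $2c$, then
\begin{equation}\label{eq:hoeffding}
\E e^{sX}\le e^{s^2c^2/2}\,e^{s\E X}.
\end{equation}
Indeed, $s\mapsto\ln\E e^{sX}$ has value $0$ and slope $\E X$ at the origin. Its second derivative is the variance of $X$ under the law reweighted by $e^{sX}$, which is at most $c^2$.

For $u\in\cE$ and $0\le k\le m$, define
\[
F_k(u):=\sup_{w\in W}\Big\{\ip wu+\sum_{r=1}^k\big(\mu_w-g_w(Z_r)\big)\Big\}.
\]
Fix $s>0$. We show by induction on $k$ that
\begin{equation}\label{eq:claim}
\ln\E e^{sF_k(u)}\le s\sqrt{\|u\|^2+4k}+\frac{ks^2c^2}{2}\qquad\text{for every }u\in\cE .
\end{equation}
For $k=0$ this holds because $F_0(u)\le\|u\|$.

Assume (\ref{eq:claim}) for some $k<m$. Hold $u$ and $Z_1,\dots,Z_k$ fixed, and let $A(w)$ be the expression in braces above. Write $Z=Z_{k+1}$, and let $\E_Z$ integrate over $Z$ alone. Then $F_{k+1}(u)=\sup_w\{A(w)+\mu_w-g_w(Z)\}$. Splitting $A$ into two halves gives
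\begin{align}
\E_ZF_{k+1}(u)
&\le\sup_v\big\{\tfrac12A(v)+\mu_v\big\}+\E_Z\sup_w\big\{\tfrac12A(w)-g_w(Z)\big\}\nonumber\\
&\overset{a}{\le}\E_Z\sup_{v,w}\big\{\tfrac12A(v)+\tfrac12A(w)+g_v(Z)-g_w(Z)\big\}\nonumber\\
&\overset{b}{\le}\E_Z\sup_{v,w}\big\{\tfrac12A(v)+\tfrac12A(w)+\ip{v-w}{Z}\big\}\nonumber\\
&=\E_Z\big[\tfrac12F_k(u+2Z)+\tfrac12F_k(u-2Z)\big].\label{eq:step}
\end{align}
Step $(a)$ writes $\mu_v=\E_Zg_v(Z)$ and moves this expectation outside the supremum. Step $(b)$ uses (\ref{eq:hyp}). The absolute value can be dropped there because $A(v)+A(w)$ is symmetric in $v$ and $w$.

As $Z$ varies, $F_{k+1}(u)$ stays within $c$ of the constant $\sup_w\{A(w)+\mu_w\}$. Hence (\ref{eq:hoeffding}), (\ref{eq:step}) and Jensen's inequality give
\[
\E_Ze^{sF_{k+1}(u)}\le e^{s^2c^2/2}\,\E_Z\Big[e^{\frac s2F_k(u+2Z)}\,e^{\frac s2F_k(u-2Z)}\Big].
\]
Now integrate over $Z_1,\dots,Z_k$. By independence, on the right we may do so with $Z=z$ held fixed. The Cauchy--Schwarz inequality and (\ref{eq:claim}) at the points $u\pm2z$ yield
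\begin{align*}
\ln\E\Big[e^{\frac s2F_k(u+2z)}\,e^{\frac s2F_k(u-2z)}\Big]
&\le\frac s2\Big(\sqrt{\|u+2z\|^2+4k}+\sqrt{\|u-2z\|^2+4k}\Big)+\frac{ks^2c^2}{2}\\
&\le s\sqrt{\|u\|^2+4\|z\|^2+4k}+\frac{ks^2c^2}{2},
\end{align*}
where the second line uses concavity of the square root and the parallelogram law. Since $\|z\|\le1$, this proves (\ref{eq:claim}) for $k+1$.

Finally, take $k=m$, $u=0$, $\tau=c\sqrt{2m\ln(1/\delta)}$ and $s=\tau/(mc^2)$. By Markov's inequality,
\[
\Pr\big(F_m(0)>2\sqrt m+\tau\big)\le e^{-s\tau+ms^2c^2/2}=e^{-\tau^2/(2mc^2)}=\delta .\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:hs}}
Let $\cE$ be the Hilbert space of Hilbert--Schmidt operators on $\cH$, with $\ip MN=\operatorname{Tr}(M^\dagger N)$. If $M,N\in\cE$ are positive, evaluating the trace in an eigenbasis of $N$ shows that $\ip MN\ge0$, so
\begin{equation}\label{eq:positive}
\|M-N\|_{S_2}^2\le\|M\|_{S_2}^2+\|N\|_{S_2}^2 .
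\end{equation}
For $a\in\cH$, the positive operator $a\otimes a:f\mapsto\ip af_\cH\,a$ satisfies $\|a\otimes a\|_{S_2}=\|a\|_\cH^2$ and $\ip{L^\dagger L}{a\otimes a}=\|La\|_\cH^2$. Given a labeled triplet, put $a=\phi_h-\phi_i$, $b=\phi_h-\phi_j$ and
\[
Z=\frac{y_t\,(a\otimes a-b\otimes b)}{4\sqrt2\,B^2},\qquad w_L=\frac{L^\dagger L}{\lambda},\qquad\kappa=4\sqrt2\,B^2\lambda .
\]
Then $y_t\Delta_L(t)=\kappa\ip{w_L}{Z}$. Since $\|a\|_\cH,\|b\|_\cH\le2B$, (\ref{eq:positive}) gives $\|Z\|_{S_2}\le1$.

Let $W=\{w_L:\|L^\dagger L\|_{S_2}\le\lambda\}$, which contains $w_{L^*}$, and define
\[
g_w(z)=\frac{\ell(\kappa\ip wz)-\ell(\kappa\ip{w_{L^*}}{z})}{\alpha\kappa}.
\]
The second condition in (\ref{eq:hyp}) holds because $\ell$ is $\alpha$-Lipschitz. The first holds with $c=\sqrt2$, because $|g_w(z)|\le\|w-w_{L^*}\|_{S_2}\le\sqrt2$ by (\ref{eq:positive}). Apply Proposition \ref{prop:deviation} and multiply by $\alpha\kappa/m$. With probability at least $1-\delta$, every $L$ with $\|L^\dagger L\|_{S_2}\le\lambda$ satisfies
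\begin{equation}\label{eq:uniform}
R(L)-R(L^*)\le\hR(L)-\hR(L^*)+\frac{\alpha\kappa}{\sqrt m}\Big(2+2\sqrt{\ln(1/\delta)}\Big).
\end{equation}
Taking $L=\hL_0$ and using Lemma \ref{lem:feasible} proves the first inequality of the theorem. The last expression in the theorem equals $\frac{\alpha\kappa}{\sqrt m}\big(\sqrt3+3\sqrt{\ln(2/\delta)}\big)$. So the second inequality follows from $\sqrt3+\sqrt{\ln(2/\delta)}\ge\sqrt3+\sqrt{\ln2}>2$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:nuclear}}
The derivation of (\ref{eq:uniform}) used only that $L^*$ is nonrandom and $\|(L^*)^\dagger L^*\|_{S_2}\le\lambda$. Since $\|\cdot\|_{S_2}\le\|\cdot\|_{S_1}$, it applies to the present $L^*$ with $\lambda=\lambda_*$, and Lemma \ref{lem:feasible} again lets us take $L=\hL_0$. Both bounds of Theorem \ref{thm:hs} therefore hold with $\lambda_*$ in place of $\lambda_F$. It remains to note that $6\le12\ln(3m)$.\hfill$\square$

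\section{Discussion}\label{app:discussion}
\textbf{Comparison with the original proof:} Tatli et al.\ \cite{tatli} apply bounded differences, symmetrization and contraction. They then represent each operator by a sample-dependent matrix and bound a Rademacher sum of matrices. This takes von Neumann's trace inequality and a second moment computation for their first theorem, and a matrix Bernstein inequality for their second. Appendix \ref{app:proofs} invokes none of these results and none of their lemmas.

\textbf{Comparison with the linear prediction argument:} Working in the Hilbert--Schmidt space, as in \cite{maurer08}, already removes the matrices and the logarithm. What remains is Proposition \ref{prop:deviation}, which carries all the difficulty. Its standard proof \cite[Chapter 26]{ssbd} has four parts:
\begin{enumerate}
\item McDiarmid's inequality, proved by iterating Hoeffding's lemma along a Doob martingale, reduces the tail of the supremum to its mean.
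\item Symmetrization, with a ghost sample and $m$ random signs, bounds the mean by a Rademacher average.
\item The contraction lemma, proved by a second pass through the sample, removes the loss.
\item A second moment computation bounds the Rademacher average of the linear class.
\end{enumerate}
Our proof makes one pass through the sample and introduces no auxiliary randomness. The four lines of (\ref{eq:step}), which are about as long as the inductive step of the contraction lemma alone, do the work of parts 2 and 3. The reason is that $\mu_w-g_w(Z)$ already contains the loss once with each sign, so random signs are not needed to produce the difference $g_v(Z)-g_w(Z)$. Parts 1 and 4 reduce to one use each of (\ref{eq:hoeffding}) and the parallelogram law within the same step.

\begin{remark}
The proof in \cite{tatli} reaches the constant $4\sqrt6$ through the estimate $\|a\otimes a-b\otimes b\|_{S_2}^2\le6B^4$, written there as $\|\mathbf{K}_t\|_F^2\le6B^4$. This estimate can fail: if $\phi_h=\phi_j=-\phi_i$ has norm $B$, the left side is $16B^4$. We use the bound $32B^4$ from (\ref{eq:positive}). Theorems \ref{thm:hs} and \ref{thm:nuclear} show that both results of \cite{tatli} nevertheless hold as stated.
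\end{remark}

\end{document}
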